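# The Worst-Case Cost of Identifying a Spectral Cut with Oja's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Meyn judge Oja's algorithm for graph clustering by the signs it assigns to the second eigenvector, and in their experiments these signs settle quickly. This paper determines the worst case. For all sufficiently large $d\le N$ we construct simple graphs, with order $\Theta(N)$ and maximum degree $\Theta(d)$, whose second adjacency eigenvalue is at distance $\Omega(d)$ from the rest of the spectrum. The unit eigenvector has no zero entry, yet all but an $\varepsilon$-fraction of its entries have size $d^{-\Omega(N^2)}$. The densest examples are regular. On these graphs Oja's subspace o.d.e., with a fixed number of columns and a Gaussian start, needs time $\Omega(N^2\log d)$ to find the signs. Any sampling procedure that is reliable on all weighted graphs needs $d^{\Omega(N^2)}$ observed transitions. On the regular examples, the renormalized stochastic Oja iteration with independently sampled edges needs as many, for every non-increasing gain sequence with a polynomially small sum of squares. Each bound is optimal up to the constant hidden in $\Omega$, the sampling bounds being attained with independently sampled edges.

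*AMS Subject Classification:* 05C50, 05C85, 62L20, 60J10, 65F15

*Key words:* Oja's algorithm, spectral clustering, Fiedler vector, stochastic approximation, Markov chains, lower bounds.

## 1 Introduction

The simplest spectral method for dividing a network in two sorts the nodes by the signs of the second eigenvector of the weight matrix. Borkar and Meyn [5] compute this eigenvector using Oja's subspace o.d.e.,

$$\tfrac{d}{dt}m(t)=[I-m(t)m(t)^T]\,w\,m(t),\qquad m(t)\in\mathbb R^{N\times N_m},\tag{1}$$

and stochastic approximations driven by a random walk on the graph. Their error criterion [5, eq. (25)] counts incorrect signs. On unweighted graphs with 20 and 50 nodes, the deterministic algorithm found the signs almost at once, and the stochastic algorithm took about 3,000 steps.

Later theory supports this experience in two settings. Given an eigenvalue gap, polynomially many samples give a small Euclidean error [6,7]. In planted partition models the entries are well away from zero, so that the signs can be recovered as well [1,8].

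For a general graph the issue is how small a nonzero entry can be. Entries of the *first* unit eigenvector are at least $N^{-1/2}d^{-(N-1)}$, where $d$ is the maximum degree, and the graphs for which this vector is most uneven are known [14]. The second eigenvector can vanish on large sets [3], but then the cut is undefined. We know of no earlier example in which it has nonzero entries smaller than $N^{-O(N)}$.

We show that the true scale is $d^{-\Theta(N^2)}$. It can be reached at almost all nodes simultaneously, in a graph whose normalized eigenvalue gaps are bounded below. On such a graph the o.d.e. approximates the eigenvector in time $O(\log N)$, while nearly half of the signs are still wrong at a time of order $N^2\log d$. We obtain matching bounds on the order of the exponent in the number of samples as well.

The closest earlier construction is that of Abrams, Landau, Pommersheim and Srivastava [2]. They use polynomials of Mignotte [10] to obtain non-symmetric 0–1 matrices with eigenvalues $2^{-\Omega(N^2)}$ apart. We borrow the principle of raising an exponentially small number to a linear power. Here it is realized by destructive interference between parallel paths, a mechanism known in physics as antiresonance.

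Section 2 contains the upper bounds and the statement of the main theorem. A signed graph is constructed in Section 3 and converted to a simple graph in Section 4, where the o.d.e. is analyzed. Section 5 treats arbitrary sampling procedures, Section 6 treats stochastic approximation, and Section 7 concludes.

## 2 Sign Structure & Oja's Algorithm

Let $G$ be a connected simple graph with $N\ge3$ nodes and maximum degree $d$. Its adjacency matrix $A$ has eigenvalues $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$, and $v$ is a unit eigenvector for $\lambda_2$. We write $J$ for an all-ones matrix.

A symmetric matrix *has a cut* if its second largest eigenvalue is simple and the eigenvector has no zero entry. The cut is the sign pattern of this eigenvector, up to a global sign. We call $G$ *$\gamma$-separated* if $A$ has a cut and

$$\lambda_1-\lambda_2\ge\gamma d,\qquad \lambda_2-\lambda_3\ge\gamma d .$$

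The error of an estimate $\hat v$ is the number of misclassified nodes,

$$\mathcal E(\hat v)=\min_{r=\pm1}\#\{i:\operatorname{sign}(r\hat v_i)\ne\operatorname{sign}(v_i)\}.$$

This is half the criterion of [5] when $\hat v$ has no zero entry. If $G$ is regular, then $v$ is also the Fiedler vector of the Laplacian and the second eigenvector of the transition matrix $P=A/d$.

We consider three ways to compute the cut.

*The o.d.e.* We use (1) with $w=2I+A/d$, which is positive definite, and with independent standard normal entries in $m(0)$. The normalized o.d.e. of [5] follows the same path more slowly.

*Arbitrary sampling procedures.* As in [5], a weighted graph is an irreducible symmetric matrix $w\ge0$ with $\sum w_{ij}=1$. It defines $\pi(i)=\sum_jw_{ij}$ and $P(i,j)=w_{ij}/\pi(i)$. The graph $G$ corresponds to $w_G=A/\sum A_{ij}$. The observations are either successive transitions of the stationary chain, or independent pairs with law $w$ (*split sampling*). A procedure with a stopping rule is *reliable* if, on every weighted graph that has a cut, the probability that it stops and reports a wrong cut is at most $1/10$.

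*Stochastic approximation.* For regular $G$, let $(X_k,X'_k)$ be split samples and put $\widehat P(k)=Ne_{X_k}e_{X'_k}^T$, which has mean $P$. With deterministic gains $a(k)\ge0$ and an independent standard normal vector $Z(0)$, set

$$Z(k+1)=Z(k)+a(k)\big[\widehat P(k)-\tfrac2NJ\big]Z(k).\tag{2}$$

Then $Z(k)/\|Z(k)\|$ is Oja's iteration with explicit renormalization [6,12], combined with split sampling and deflation as in [5]. The recursions in [5] replace renormalization by a cubic term. They are covered by Theorem 2.2 (iii) below, but not by (iv).

**Proposition 2.1** *Suppose that $G$ is $\gamma$-separated.*

(i) Entries: *$|v_i|\ge(2d)^{-N^2/2}$ for every $i$.*

(ii) O.d.e.: *Let $N_m\ge2$. With probability at least $1-2/N$, for all $t\ge\gamma^{-1}N^2\log(2d)$ the column space of $m(t)$ contains a vector with $\mathcal E=0$.*

(iii) Sampling: *There is a reliable split sampling procedure, not depending on $G$, that stops within $(32N/\gamma)^4(2d)^{2N^2}$ observations with probability at least $9/10$.*

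(iv) Stochastic approximation: *If $G$ is regular, $n\ge(33N^6/\gamma)^3(2d)^{3N^2}$, and $a(k)=n^{-2/3}$ for $k<n$, then $\mathcal E(Z(n))=0$ with probability at least $1-2/N$.*

**Proof** Part (i) is Liouville's argument. Let $\chi$ be the characteristic polynomial of $A$, and $\chi_i$ that of $A$ with node $i$ deleted. At a simple eigenvalue $\lambda$, the ratio $\chi_i(\lambda)/\chi'(\lambda)$ is the squared $i$th entry of the unit eigenvector, so it lies in $[0,1]$. Every algebraic conjugate of $\lambda_2$ is a simple eigenvalue. Taking the product over the conjugates gives

$$v_i^2\ge\prod_\lambda\frac{|\chi_i(\lambda)|}{|\chi'(\lambda)|}\ge(2d)^{-N(N-1)},$$

since the product of the numerators is a nonzero integer and $|\chi'(\lambda)|\le(2d)^{N-1}$.

For (ii), observe that $m(t)=e^{tw}m(0)H(t)$, where $H$ is the invertible solution of $\frac{d}{dt}H=-Hm^Twm$ with $H(0)=I$. Hence

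$$m(t)\ \text{ and }\ e^{tA/d}m(0)\ \text{ have the same column space.}\tag{3}$$

Let $v^1$ be the first eigenvector. Choose a unit vector $\xi$, depending only on $(v^1)^Tm(0)$, so that $g=m(0)\xi$ is orthogonal to $v^1$. Then $g$ is standard normal on the orthogonal complement of $v^1$. With probability at least $1-2/N$ we have $|v^Tg|\ge1/N$ and $\|g\|\le N$. The vector $e^{t(A-\lambda_2I)/d}g$ is then within $Ne^{-\gamma t}$ of $(v^Tg)v$, and (i) gives the result.

For (iii), let $\hat w$ be the symmetrized empirical law of $16^j$ samples, $j\ge1$, and put $r_j=2^{1-j}$. Stop when all symmetric matrices within Frobenius distance $r_j$ of $\hat w$ have one and the same cut, and report it. Since $\mathsf E\|\hat w-w\|_F^2\le16^{-j}$, all of these balls contain $w$ with probability at least $11/12$. The procedure is therefore reliable.

The second eigenvalue of $w_G$ is at distance at least $\gamma/N$ from the others. By the Davis–Kahan theorem [15], a symmetric perturbation of norm $2r_j$ moves its unit eigenvector by at most $2^{3/2}\cdot2r_jN/\gamma$. On the same event, the procedure thus stops once $r_j\le\gamma(2d)^{-N^2/2}/(8N)$.

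For (iv) we use a second moment estimate of the kind in [6]. Put

$$B=P-\tfrac2NJ,\qquad \Delta_k=\widehat P(k)-P,\qquad \mu=\lambda_2/d,$$
$$p_k=\prod_{j<k}(1+a(j)\mu),\qquad \tau_k=\sum_{j<k}a(j),\qquad s=\sum_{k<n}a(k)^2 .$$

We have $Bv=\mu v$, the rest of the spectrum of $B$ lies in $[-1,\mu-\gamma]$, and $\|\Delta_k\|\le2N$. With $\Phi_{j,k}=\prod_{j\le l<k}(I+a(l)B)$,

$$Z(k)=\Phi_{0,k}Z(0)+\sum_{j<k}a(j)\Phi_{j+1,k}\Delta_jZ(j),\tag{4}$$

and the terms of the sum are martingale differences.

Suppose that $s\le1/(32N^2)$. Each step multiplies $\mathsf E\|Z(k)\|^2$ by at most $(1+a(k)\mu)^2+4N^2a(k)^2$, so $\mathsf E\|Z(k)\|^2\le2Np_k^2$ for $k\le n$. Set $V=v^TZ(0)$ and $R(k)=Z(k)-p_kVv$. Since $\|\Phi_{j,k}\|=p_k/p_j$, it follows from (4) that

$$\mathsf E\|R(k)\|^2\le p_k^2\big(Ne^{-\gamma\tau_k}+32N^3s\big),\qquad \mathsf E(v^TR(k))^2\le32N^3s\,p_k^2 .\tag{5}$$

For the gain in (iv), the first bound at $k=n$ is at most $33N^3p_n^2/(\gamma n^{1/3})$. Markov's inequality, part (i), and $\mathsf P\{|V|<1/N\}\le1/N$ complete the proof. ∎

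The main result shows that none of these bounds can be improved beyond a constant factor multiplying $N^2\log d$.

**Theorem 2.2** *Fix $\varepsilon\in(0,1/2)$ and $N_m\ge2$. There are constants $c,C>0$ such that, for all $N_0\ge d_0\ge C$, there is a $c$-separated graph $G$ with $N\in[cN_0,N_0]$ and $d\in[cd_0,d_0]$, regular if $d_0=N_0$, that has the following properties.*

(i) Entries: *$0<|v_i|\le d^{-cN^2}$ on a set $W$ of at least $(1-\varepsilon)N$ nodes.*

(ii) O.d.e.: *For each $t\in[C\log N,\ cN^2\log d]$, with probability at least $1-\varepsilon$, every vector in the column space of $m(t)$ has $\mathcal E\ge(\frac12-\varepsilon)N$.*

(iii) Sampling: *Consider either observation model, and let $n\le d^{cN^2}$. A reliable procedure run on $G$ stops within $n$ observations with probability at most $1/5$. Moreover, any estimator based on $n$ observations has expected error at least $(\frac12-\varepsilon)N$ on some weighted graph that has a cut and lies within $\ell_1$ distance $d^{-cN^2}$ of $w_G$.*

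(iv) Stochastic approximation: *Let $d_0=N_0$ and $1\le n\le d^{cN^2}$. Suppose that the gains in (2) are non-increasing and that $\sum_{k<n}a(k)^2\le N^{-C}$. Orient the estimate $\hat v=\pm Z(n)$ so that $v^T\hat v\ge0$. Then*

$$\big|\mathsf P\{\operatorname{sign}(\hat v_i)=\operatorname{sign}(v_i)\}-\tfrac12\big|\le\varepsilon\qquad\text{for every } i\in W .$$

*In particular, $\mathsf P\{\mathcal E(Z(n))=0\}\le\frac12+\varepsilon$.*

The proof occupies the next four sections. Fix an integer $K\ge(400+N_m)/\varepsilon$. Let $q$ be the largest power of two not exceeding $d_0/(4K)$, and let $\ell$ be the largest multiple of $q$ not exceeding $N_0/(4K)$. Note that $\ell=q$ when $d_0=N_0$. By increasing $C$ we may take $q$ as large as we wish in terms of $K$, and in particular $q\ge\max(K,2^{12})$. Put

$$\zeta=q+1,\qquad \eta=q^{-2\ell^2}.$$

## 3 A Signed Graph with a Blocking Path

The construction joins a clique to two paths. The coupling along the second path vanishes exactly at the eigenvalue $\zeta$. The first path tunes the top eigenvalue to within $q^{-2\ell}$ of $\zeta$. The eigenvector then loses a factor $q^{-2\ell}$ at *every step* of the second path.

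Let $S$ be the adjacency matrix of the following signed graph. Edges are positive unless stated otherwise.

1. *Source and spine.* Take a clique $Q$ on $q$ nodes, and spine nodes $x_0,\dots,x_\ell$ and $y_0,\dots,y_{2\ell}$. Join $x_0$ and $y_0$ to all of $Q$. The pairs $\{x_{j-1},x_j\}$ and $\{y_{j-1},y_j\}$ are called *links*.

2. *Pools.* Divide the links of each arm into runs of $q/32$ consecutive links. Split each run by parity into two groups of $q/64$ disjoint links. Give each group a pool of $q$ new nodes, and assign to its links $e$ distinct rows $h_e$ of a $q\times q$ Hadamard matrix. Join both ends of $e$ to each node $p$ of the pool, with sign $h_e(p)$.

3. *Interference.* For each link $\{y_{j-1},y_j\}$, add a negative edge between its ends, and one new node joined to both ends.

4. *Decoys.* For $\ell<j\le\ell+K\ell/q$, add a clique $D_j$ on $q/2$ nodes. Join $y_j$ to half of $D_j$ by positive edges and to the other half by negative edges.

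Sharing the pools gives each link $q$ parallel paths at a cost of only 64 nodes per link. This is the source of the factor $\log d$ in the theorem.

The decoys contain $K\ell/2$ nodes, and there are $q+197\ell+2\le200\ell$ other nodes. Hence the order $M$ of $S$ is at most $K\ell$, and the decoys make up a fraction at least $1-400/K$ of it.

Write $S=S_0+S_1$, where $S_0$ contains the edges inside $Q$ and inside the decoys. Every edge of $S_1$ meets the spine. If $L$ is the spine-by-pool block of $S$, then orthogonality of the Hadamard rows gives

$$LL^T=q\sum_{\text{links }e}\mathbf 1_e\mathbf 1_e^T .\tag{6}$$

Thus $\|L\|\le2\sqrt q$. The matrix $|L|$ of absolute values has row sums at most $2q$ and column sums $q/32$, so its norm is at most $q/4$. The remaining edges of $S_1$, with or without signs, contribute at most $\sqrt{2q}+4+\sqrt{q/2}\le3\sqrt q$. Therefore

$$\|S_1\|\le5\sqrt q,\qquad \big\||S_1|\big\|\le q/4+3\sqrt q .\tag{7}$$

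**Proposition 3.1** *Let $z$ be the largest eigenvalue of $S$, with unit eigenvector $f$.*

(i) Tuning: *$0<\zeta-z\le q^{-2\ell}$.*

(ii) Spectrum: *Each $\mathbf 1_{D_j}$ is an eigenvector with eigenvalue $q/2-1$. On the orthogonal complement of these vectors and $f$, the norm of $S$ is at most $6\sqrt q$.*

(iii) Decay: *The vector $f$ has no zero entry. On each decoy, $|f|\le\eta$ and exactly half of the entries are positive.*

**Proof** The principal submatrix of $S$ off the spine has largest eigenvalue $q-1$. For $\lambda>q$ we can therefore form the Schur complement $F_\lambda$ of $\lambda I-S$ on the spine. Denote the coordinates of a vector by the names of the nodes. By (6), the quadratic form of $F_\lambda$ is

$$\begin{aligned}
&\lambda\sum x_j^2+\lambda\sum y_j^2-\frac{q(x_0+y_0)^2}{\lambda-q+1}-\frac q\lambda\sum_{j=1}^{\ell}(x_{j-1}+x_j)^2\\
&\quad-\sum_{j=1}^{2\ell}\Big[\frac\zeta\lambda(y_{j-1}+y_j)^2-2y_{j-1}y_j\Big]-\frac{q}{2(\lambda+1)}\sum_{j=\ell+1}^{\ell+K\ell/q}y_j^2 .
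\end{aligned}\tag{8}$$

The last term uses the fact that a balanced sign vector on a clique is an eigenvector with eigenvalue $-1$.

Take $\lambda=\zeta$ and apply the identity $x^2+qx'^2-\frac q\zeta(x+x')^2=\frac1\zeta(x-qx')^2$ to each link of the first arm. The form becomes

$$\frac q2(x_0-y_0)^2+\frac1\zeta\sum_{j=1}^\ell(x_{j-1}-qx_j)^2+x_\ell^2+\sum_{j=1}^{2\ell}\theta_jy_j^2,\qquad\theta_j\ge\zeta-\tfrac52 .$$

It is positive definite, so $z<\zeta$. It takes the value $q^{-2\ell}$ when $x_j=q^{-j}$, $y_0=1$, and $y_j=0$ for $j\ge1$. The minimizing extension $g$ of this vector to all nodes satisfies $g^T(\zeta I-S)g=q^{-2\ell}$ and $\|g\|\ge1$. This proves (i).

The signs joining $y_j$ to $D_j$ sum to zero, so $S\mathbf 1_{D_j}=(q/2-1)\mathbf 1_{D_j}$. Apart from one eigenvalue for each clique, the eigenvalues of $S_0$ are $0$ and $-1$. Weyl's inequality and (7) now give (ii).

The restriction of $f$ to the spine is a nonzero null vector of the positive semidefinite matrix $F_z$. In the ordering $x_\ell,\dots,x_0,y_0,\dots,y_{2\ell}$ this matrix is tridiagonal. Its off-diagonal entries are $-q/z$ on the first arm, $-q/(z-q+1)$ in the middle, and $-\delta$ on the second arm, where

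$$\delta=\zeta/z-1\in(0,q^{-2\ell}).$$

All are negative. By the Perron–Frobenius theorem we may take $f$ strictly positive on the spine.

Let $f_0,f_1,\dots$ be its values along either arm, extended by zero beyond the end. Let $\beta<1$ be the coupling on that arm, either $q/z$ or $\delta$. For $j\ge1$ the diagonal entries of $F_z$ are at least $z-3\ge5$, so $5f_j\le\beta(f_{j-1}+f_{j+1})$. Backward induction from the end of the arm gives

$$0<f_j\le\tfrac\beta4f_{j-1}.\tag{9}$$

The eigenvector equation determines the remaining entries. They are positive on $Q$ and on the nodes added in step 3. At a pool node,

$$f(p)=z^{-1}\sum_eh_e(p)\,\mathbf 1_e^Tf ,$$

where $e$ ranges over the group. By (9), the magnitudes of successive terms fall by a factor of at least 16, so the sum is nonzero. On $D_j$ we have $f=\pm f(y_j)/(z+1)$, with the sign of the edge to $y_j$. Since $j>\ell$, (9) gives $f(y_j)\le\delta^\ell\le\eta$. ∎

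## 4 Spectral Graph Clustering

We next make $f$ the *second* eigenvector of a simple graph. The sparse construction modifies the 2-lift of a signed graph [4]. The regular construction is a double cover of a complete graph, as in the theory of two-graphs [13].

In both, each node lies over a node of $S$ and carries a label $\sigma=\pm1$. A function is called *even* or *odd* according to its behavior under $\sigma\mapsto-\sigma$. Let $W$ be the set of nodes over the decoys. A *cell* consists of the nodes over one decoy that have a given value of $\sigma$.

**Proposition 4.1** *There is a connected simple graph with $N\in\{2M,4M\}$ and $2q\le d\le2Kq$, regular when $d_0=N_0$, such that:*

(i) *Both $\lambda_1-\lambda_2$ and $\lambda_2-\lambda_3$ are at least $q/5$. At a node over $i$ with label $\sigma$, the value of $v$ is $\sigma f(i)\sqrt{M/N}$.*

(ii) *The unit vector $u_j$ that is proportional to $\sigma$ over $D_j$, and zero elsewhere, is an eigenvector. Its eigenvalue $\lambda_D\ge q/2-1$ does not depend on $j$.*

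(iii) *If $p$ and $p'$ lie in the same cell, then $e_p-e_{p'}$ is a linear combination of $v$ and eigenvectors with eigenvalues at most $q/4$.*

**Proof** Suppose first that $d_0<N_0$. The nodes are the pairs $(i,\sigma)$. Join $(i,\sigma)$ to $(j,\sigma S_{ij})$ whenever $S_{ij}\ne0$. Select one decoy $D$, and join every node over $Q$ to every node over $D$. The resulting graph is simple and connected, with $2q\le d\le3q$.

On odd functions $A$ acts as $S$. On even functions it acts as

$$T=|S|+2(\mathbf 1_Q\mathbf 1_D^T+\mathbf 1_D\mathbf 1_Q^T).$$

The block of $T$ on $Q\cup D$ is $2J-(J_Q+I)\oplus(J_D+I)\preceq2J$. Each other decoy clique has norm less than $q/2$. Since $J$ has rank one, (7) shows that the second eigenvalue of $T$ is at most $q/2+q/4+3\sqrt q\le4q/5$. The Rayleigh quotient of $\mathbf 1_{Q\cup D}$ is $13q/6-1\ge2q$. Parts (i) and (ii) now follow from Proposition 3.1.

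For (iii), let $p,p'$ lie over $i,i'$. The even and odd parts of $e_p-e_{p'}$ both correspond to multiples of $e_i-e_{i'}$. This vector is an eigenvector of $T$ with eigenvalue $-1$. It is also orthogonal to every $\mathbf 1_{D_j}$, so Proposition 3.1 (ii) applies to the odd part.

Now suppose that $d_0=N_0$, so that $M\le Kq$. Let $U$ be a symmetric matrix with $U_{ij}=\pm1$ when $i\ne j$ and $S_{ij}=0$, and with zeros elsewhere. Independent random signs give $\mathsf E\operatorname{trace}(U^4)\le2M^3$. For large $q$ we can therefore fix the signs so that $\|U\|\le q/10$.

The nodes are the triples $(i,\alpha,\sigma)$ with $\alpha,\sigma=\pm1$. Join $(i,\alpha,\sigma)$ to $(i,-\alpha,\sigma)$. For $j\ne i$, join it to $(j,\alpha',\sigma')$ when

$$\sigma\sigma'=S_{ij}+\alpha\alpha'U_{ij}.$$

Each node has exactly one neighbor in every pair $\{(j,\alpha',\pm1)\}$ other than its own. The graph is thus regular of degree $2M-1$. The space of functions splits into three invariant subspaces:

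- On even functions, $A$ acts as $J-I$ of order $2M$.
- On functions $\sigma g(i)$, it acts as $2S+I$.
- On functions $\sigma\alpha g(i)$, it acts as $2U-I$.

Hence $\lambda_1=2M-1$ is simple, which gives connectedness, and $\lambda_2=2z+1$, $\lambda_3=\lambda_D=q-1$. All remaining eigenvalues are at most $q/4$. Finally, $e_p-e_{p'}$ is orthogonal to the constants and to every $u_j$, which gives (iii). ∎

Up to constants depending on $K$, we have $N\asymp\ell\asymp N_0$ and $d\asymp q\asymp d_0$, with $N\le N_0$ and $d\le d_0$. We can therefore fix $c>0$ so that $N\ge cN_0$, $d\ge cd_0$, the graph is $c$-separated, and

$$d^{cN^2}\le\eta^{-1/4}.\tag{10}$$

Since $|W|\ge(1-400/K)N$ and $0<|v_i|\le\eta$ on $W$, this proves Theorem 2.2 (i). From here on, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the other choices. It can be made small by increasing $C$.

**Proof of Theorem 2.2 (ii)** By (3) it is enough to consider the vectors $g=Y\xi$ with $\|\xi\|=1$, where

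$$Y=e^{t(A-\lambda_DI)/d}m(0).$$

We show that every such $g$ has constant sign on most cells. Put $\rho=N^{-N_m-3}$.

With probability at least $1-N_m/N$ we have $\|m(0)\|\le N$. For $p,p'$ in the same cell, Proposition 4.1 then gives

$$|g_p-g_{p'}|\le N\big(2\eta e^t+\sqrt2\,e^{-tq/(5d)}\big)\le\rho .\tag{11}$$

The last inequality holds for large $C$, because $t\ge C\log N$ and $e^t\le\eta^{-1/4}$.

Choose a representative node in each cell, and consider $N_m$ representatives over distinct decoys. The row of $Y$ at a representative $p$ over $D_j$ equals $u_j(p)\,u_j^Tm(0)$ plus a row that is independent of all the vectors $u_k^Tm(0)$. These vectors are independent and standard normal, and $|u_j(p)|\ge N^{-1/2}$.

If some unit $\xi$ makes $|g_p|\le\rho$ at all $N_m$ representatives, the corresponding square submatrix of $Y$ has a singular value at most $\sqrt{N_m}\rho$. One of its rows then lies within $N_m\rho$ of the span of the others. Conditioning on everything except the normal vector in that row, and summing over the rows, bounds the probability by $N_m^2\rho\sqrt N$. There are at most $N^{N_m}$ choices of representatives.

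Thus, with probability $1-o(1)$, for every $\xi$ fewer than $N_m$ decoys have a representative with $|g_p|\le\rho$. By (11), $g$ has constant nonzero sign on each cell over the remaining decoys. Exactly half of each such cell is misclassified, for either global sign. There are at least $K$ decoys, so

$$\mathcal E(g)\ge\tfrac12(1-N_m/K)|W|\ge(\tfrac12-\varepsilon)N.\qquad∎$$

## 5 Sampling from a Markov Chain

The next proof is a change of measure, of the kind used for bandit problems in [9]. The point is that an extremely small change of weights can produce any odd sign pattern on $W$.

**Proof of Theorem 2.2 (iii)** Let $\psi$ be an odd function with values $\pm1$ on $W$ and zero elsewhere. There are $2^{|W|/2}$ choices. The odd unit vector

$$v^\psi=\frac{v+2\eta\psi}{\|v+2\eta\psi\|}$$

has the signs of $\psi$ on $W$ and the signs of $v$ elsewhere. Also $\|v^\psi-v\|\le4\eta\sqrt N$. Let $O$ be the rotation in the plane of these two vectors that takes $v$ to $v^\psi$, and define

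$$A^\psi=OAO^T+\sqrt\eta\,J .$$

Since $\|OAO^T-A\|\le8d\eta\sqrt N<\sqrt\eta$, the entries of $A^\psi$ are positive and lie within $2\sqrt\eta$ of those of $A$. We have $Jv^\psi=0$, so $A^\psi v^\psi=\lambda_2v^\psi$. By Weyl's inequality this eigenvalue is simple and is the second largest. Normalizing $A^\psi$ gives a weighted graph $w^\psi$ that has a cut, and distinct $\psi$ give distinct cuts.

The weights, the marginal, and each row of the transition matrix of $w^\psi$ are within $4N\sqrt\eta$ of those of $w_G$ in $\ell_1$. By (10) this is at most $d^{-cN^2}$. Coupling the observations one at a time shows that, in either model, the laws of $n$ observations differ in total variation by at most

$$4N(n+1)\sqrt\eta=o(1).\tag{12}$$

Run a reliable procedure on $G$. For some $\psi$, the probability that it stops by time $n$ and reports the cut of $w^\psi$ is at most $2^{-|W|/2}$. By (12) and reliability at $w^\psi$, the probability that it stops by time $n$ and reports anything else is at most $1/10+o(1)$. This proves the first assertion.

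For the second, choose $\psi$ uniformly at random, and let $\hat v$ be computed from observations of $G$. Its error relative to $v^\psi$ is at least

$$\tfrac12\Big(|W|-\Big|\sum_{i\in W}\psi_i\operatorname{sign}(\hat v_i)\Big|\Big).$$

Since $\hat v$ is independent of $\psi$, the sum has second moment at most $2|W|$. The mean error is therefore at least $|W|/2-\sqrt N$. By (12), drawing the observations from $w^\psi$ changes this mean by $o(N)$. Some $\psi$ does at least as badly as the average. ∎

## 6 Stochastic Approximation

For an algorithm without a stopping rule, Section 5 gives failure on a slight reweighting of $G$. We now show that (2) fails on the unweighted graph itself.

**Proof of Theorem 2.2 (iv)** We use the notation of (4) and (5), with $\gamma=c$ and $s\le N^{-C}$, where $C\ge8+24/\gamma$. It suffices to show that the probability tends to $1/2$ along any admissible sequence of graphs, nodes, horizons and gains with $N\to\infty$.

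Fix $i\in W$ and put $\varphi_k=\Phi_{k,n}e_i$. Substituting $Z(k)=p_kVv+R(k)$ in (4) gives

$$Z_i(n)=p_nVv_i+I_1+VI_2+I_3,\tag{13}$$

where

$$I_1=\varphi_0^TR(0),\qquad I_2=\sum_{k<n}a(k)p_k\,\varphi_{k+1}^T\Delta_kv,\qquad I_3=\sum_{k<n}a(k)\,\varphi_{k+1}^T\Delta_kR(k).$$

The variables $V$, $I_1$ and $I_2$ are independent. To measure their sizes, define

$$h_k=p_k\|\varphi_k\|,\qquad \omega_k=a(k)h_k,\qquad \kappa^2=h_0^2+\sum_{k<n}\omega_k^2 .$$

Since $\|B\|\le1$ and $a(k)\le1/2$,

$$h_n=p_n,\qquad|\log h_{k+1}-\log h_k|\le3a(k),\qquad\tfrac23\omega_k\le a(k)p_k\|\varphi_{k+1}\|\le2\omega_k.\tag{14}$$

*The signal is negligible.* If $\tau_n\le1$, then $h_0\ge e^{-3}p_n$. Otherwise the indices $k<n$ with $\tau_n-\tau_k\le1$ carry total gain at least $1/2$, and one of them has $\omega_k\ge e^{-3}p_n/(2n)$. In both cases $\kappa\ge p_n/(50n)$. By (10),

$$p_n|v_i|\le50n\eta\kappa=o(\kappa).$$

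It also follows that the centered normal variable $I_1$ has variance $h_0^2-p_n^2v_i^2=h_0^2-o(\kappa^2)$.

*The term $I_3$ is negligible.* Its summands are martingale differences, so (5) and (14) give

$$\mathsf EI_3^2\le16N^2\sum_{k<n}\omega_k^2\big(Ne^{-\gamma\tau_k}+32N^3s\big).$$

The indices with $\tau_k\ge(4/\gamma)\log N$ contribute $O(\kappa^2/N)$. For the other indices $h_k\le N^{12/\gamma}h_0$, so their values of $\omega_k^2$ sum to at most $sN^{24/\gamma}\kappa^2\le N^{-8}\kappa^2$. Hence $\mathsf EI_3^2=o(\kappa^2)$.

*The sampling noise is nondegenerate.* For any fixed vector $\varphi$,

$$\operatorname{Var}(\varphi^T\Delta_kv)=N\sum_j\varphi_j^2\sum_lP(j,l)v_l^2-\mu^2(\varphi^Tv)^2 .$$

In the regular graph of Proposition 4.1, node $j$ has one neighbor in every pair but its own, and $v^2$ is constant on each pair. The inner sum therefore equals $(\frac12-v_j^2)/d$. Here $d=N/2-1$, $v_j^2\le1/4$, and $0<\mu\le1/2$. The variance thus lies between $\|\varphi\|^2/4$ and $2\|\varphi\|^2$.

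Consequently the summands of $I_2$ are independent and centered, with variances between $\omega_k^2/9$ and $8\omega_k^2$. They are bounded in absolute value by $4N\omega_k$.

*No summand dominates.* Each gain is at most $N^{-4}$, so by (14) the sequence $h_k$ changes by a factor of at most 2 over $N^3$ steps. If $k\ge N^3$, monotonicity of the gains gives $\omega_j\ge\omega_k/2$ for the preceding $N^3$ indices, and so $\omega_k\le2N^{-3/2}\kappa$. If $k<N^3$, then $\omega_k\le2N^{-4}h_0$. Hence $\max_kN\omega_k=o(\kappa)$.

Pass to any subsequence along which the variances of $I_1/\kappa$ and $I_2/\kappa$ converge, to $\beta_1^2$ and $\beta_2^2$ say. The bounds above give $\beta_1^2+\beta_2^2\ge1/9$. By (13) and Lindeberg's central limit theorem,

$$\big(V,\ Z_i(n)/\kappa\big)\ \Longrightarrow\ \big(V,\ \beta_1\xi_1+\beta_2V\xi_2\big),$$

where $V,\xi_1,\xi_2$ are independent standard normal variables. Given $V\ne0$, the second coordinate is centered and normal with positive variance. Thus $VZ_i(n)$ takes each sign with probability tending to $1/2$.

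By the second bound in (5), $v^TZ(n)$ has the sign of $V$ with probability tending to one. This proves the displayed assertion. Finally, if $\mathcal E(Z(n))=0$ then the oriented estimate has the correct sign at every node, which gives the last assertion. ∎

## 7 Conclusions

Rapid identification of the sign structure does not follow from unit weights and large eigenvalue gaps, even with bounded degree or with regularity. Over $\gamma$-separated graphs, for a small fixed $\gamma$ and sufficiently large $d$, the smallest entry of the second eigenvector is $d^{-\Theta(N^2)}$ in the worst case. The worst-case time for Oja's o.d.e. with a fixed number of columns is $\Theta(N^2\log d)$, and the worst-case number of split samples for a reliable procedure is $d^{\Theta(N^2)}$.

These are statements about the sign criterion of [5]. They do not obstruct finding a cut of small conductance, for which an approximate Rayleigh quotient is enough [11].

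Three questions remain open here: the best constant in the exponent, whether the examples can be both regular and of bounded degree, and whether Theorem 2.2 (iv) extends to large gains and to a single trajectory.
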